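# Min-Max Balanced Partitioning with Exact Capacities and Few Spare Parts

Claude

*Autonomous unpublished manuscript*

### Abstract

Approximation algorithms for balanced graph partitioning usually overload the parts. We keep the capacity of every part exact and ask how many parts beyond the $k$ of an optimal solution an efficient algorithm needs.

For Min-Max $k$-Partitioning we give a polynomial-time $\mathcal O(\log n\log\log n)$-approximation with $\mathcal O(\log^2 k\,(\log\log k)^5)$ spare parts. This number is optimal up to powers of $\log\log k$, unless NP has deterministic subexponential-time algorithms: under that assumption, $o(\log^2k/\log\log k)$ spare parts do not even allow an $n^{1-\delta}$-approximation on vertex-weighted graphs, for any fixed $\delta>0$.

The min-sum objective behaves differently. We reduce it to plain bin packing, losing a polylogarithmic factor in the cost and an additive two in the configuration LP. This gives a randomized algorithm with $\mathcal O(\log k)$ spare parts, a guarantee that is NP-hard to achieve for the min-max objective.

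**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems

**Keywords and phrases** graph partitioning, bin packing, additive approximation, discrepancy

## 1 Introduction

Distributing a parallel application over $k$ identical machines is commonly modelled as a partitioning problem. The vertices of a graph are processes, weighted by their resource demand, and edge costs measure communication. Every machine has capacity $B$. In the perfectly balanced case, $B$ is a $1/k$ fraction of the total weight. Min-Sum $k$-Partitioning asks for $k$ parts of weight at most $B$ that minimize the total cost of cut edges. Min-Max $k$-Partitioning minimizes the largest cost of edges leaving one part, which is the load on the busiest network link.

Neither problem has a finite approximation ratio unless P = NP [1], and the standard remedy is to enlarge the machines. For Min-Sum with capacity $2B$, Even et al. [8] achieve ratio $\mathcal O(\log n)$ and Krauthgamer et al. [15] achieve $\mathcal O(\sqrt{\log n\log k})$. Andreev and Räcke [1] reduce the capacity to $(1+\varepsilon)B$, and Feldmann and Foschini [10] obtain ratio $\mathcal O(\log n)$ in this regime. Feldmann [9] shows that the running time cannot be polynomial in $1/\varepsilon$ unless P = NP.

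For Min-Max, Bansal et al. [2] achieve ratio $\mathcal O(\sqrt{\log n\log k})$ with capacity $(2+\varepsilon)B$. Räcke and Stotz [21] reach capacity $(1+\varepsilon)B$ with ratio $\mathcal O(\log^{1.5}n\log\log n)$. They cut a tree into pieces and pack these as two-dimensional vectors of weight and boundary cost. The tree comes from a cut sparsifier [20], whose quality was recently improved to $\mathcal O(\log n\log\log n)$ by Hajiaghayi [12].

A capacity such as memory cannot be exceeded at all, whereas a few more machines are often available. For graphs without edges this is additive approximation of bin packing. Karmarkar and Karp [14] need $\mathcal O(\log^2k)$ spare bins, and Hoberg and Rothvoss [13] need $\mathcal O(\log k)$. It is now known that no constant suffices unless P = NP [18]; see also [6]. For Min-Max $k$-Partitioning we know of no earlier polylogarithmic approximation that respects $B$ and uses $k+o(k)$ parts, and of no lower bound beyond those inherited from bin packing.

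### 1.1 Our Contribution

An *$\alpha$-approximation with $h$ spare parts* returns at most $k+h$ parts of weight at most $B$. Its cost is at most $\alpha$ times that of the best partition into $k$ such parts, which is assumed to exist. We first show that polylogarithmically many spare parts suffice for the min-max objective.

▶ **Theorem 1.** *Min-Max $k$-Partitioning has a deterministic polynomial-time $\mathcal O(\log n\log\log n)$-approximation with $\mathcal O(\log^2k\,(\log\log k)^5)$ spare parts.*

If exactly $k$ parts are required and $k$ is large, each spare part can be merged with a different regular part. Then all but $\log^{2+o(1)}k$ parts respect the capacity exactly, and the rest weigh at most $2B$.

Next we show that the exponent two cannot be lowered, even for a nearly linear approximation ratio.

▶ **Theorem 2.** *Fix $0<\delta<1$, and suppose that Min-Max $k$-Partitioning has a polynomial-time $n^{1-\delta}$-approximation with $h(k)$ spare parts.*

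1. *If $h(k)=\mathcal O(\log k)$, then $\mathrm P=\mathrm{NP}$.*
2. *If $h(k)=o(\log^2k/\log\log k)$, then $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.*

*This holds for perfectly balanced instances with unit edge costs and polynomially bounded vertex weights.*

This lower bound exceeds the upper bound for bin packing, so it is caused by the graph. It is also specific to the min-max objective.

▶ **Theorem 3.** *For Min-Sum $k$-Partitioning one can compute in polynomial time a partition of cost $\mathcal O(\log n\log^2k)$ times the optimum whose parts, viewed as a bin packing instance, have configuration LP value at most $k+2$. There is also a randomized $\mathcal O(\log n\log k)$-approximation with $\mathcal O(\log k)$ spare parts that runs in expected polynomial time.*

Our algorithms start from *copied instances*, which Räcke and Stotz [21] consider for machine scheduling as evidence of hardness. We show that polynomially many copies of a graph can be packed almost perfectly, and then round back to one copy. Rounding separately for each scale of boundary cost would lose three logarithms. The main step, Lemma 9, lets neighbouring scales share their errors.

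Several ingredients are borrowed. Lemma 6 uses Blackwell's approachability argument [4], and the uncrossing in Lemma 7 follows [22, 2]. Lemma 8 combines the grouping of [14] with the iterated rounding of Beck and Fiala [3]. The minimax step in Lemma 9 resembles the existence proof for stable lotteries [5]. The lower bound is inspired by the connection between packing and prefix discrepancy [7] and by the recursive permutations of Newman, Neiman and Nikolov [17].

### 1.2 Basic Notation

The input is a graph $G=(V,E)$ on $n$ vertices with edge costs $c:E\to\mathbb N$, vertex weights $w:V\to\mathbb N$, a number $2\le k\le n$ and a capacity $B>0$. Weights may be given in binary. We assume that costs are polynomially bounded. This loses only a factor two: guess the most expensive edge cut by an optimal solution, contract all costlier edges, and round the other costs up to multiples of $1/n^2$ times the guessed cost.

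We write $w(S)$ for the weight of a set, $c(S,S')$ for the cost between disjoint sets, and $c(S)=c(S,V\setminus S)$ for the *boundary cost*. As in [21], $\mathrm{cost}^{\max}(\mathcal P)=\max_{P\in\mathcal P}c(P)$ and $\mathrm{cost}^{\mathrm{sum}}(\mathcal P)=\sum_{P\in\mathcal P}c(P)$. The optima over partitions into at most $k$ parts of weight at most $B$ are $\mathsf{OPT}^{\max}$ and $\mathsf{OPT}^{\mathrm{sum}}$. Logarithms are binary, and $\log\log$ is read as at least one in asymptotic bounds.

A *tree for $G$* is a tree $T$ with $V\subseteq V(T)$ in which every edge costs $c(S)$, where $S\subseteq V$ is the set of vertices on one side of it. Nodes outside $V$ have weight zero. Its boundary cost $c_T$ satisfies $c(X\cap V)\le c_T(X)$ for all $X\subseteq V(T)$. We use two known constructions.

▶ **Theorem 4.** *The following can be computed in deterministic polynomial time.*

1. *[12, Theorem 1] A tree for $G$ in which every $S\subseteq V$ equals $X\cap V$ for some $X$ with $c_T(X)\le q\cdot c(S)$, where $q=\mathcal O(\log n\log\log n)$.*
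2. *[19] A list of trees for $G$ such that every partition of $V$ extends to all nodes of one of them, with $\mathrm{cost}^{\mathrm{sum}}$ growing by a factor $\mathcal O(\log n)$.*

## 2 Min-Max k-Partitioning

The algorithm first packs many copies of $G$, each cut into pieces in its own way. It then divides $G$ into $\mathcal O(k)$ *objects*, so that every object can follow a different copy. It selects a copy for almost every object and gives each remaining object a spare part. Finally, it moves the selected pieces into places held by other pieces in $k+1$ of the bins. These moves never increase weight. All slack is taken in the boundary cost.

### 2.1 Packing Many Copies of the Graph

▶ **Definition 5.** An *$M$-fold packing with bound $b$* consists of $M$ partitions of $V$, called *copies*, and a distribution of all their parts, called *pieces*, over $(k+1)M$ bins. In every bin the weights of the pieces sum to at most $B$ and their boundary costs sum to at most $b$.

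▶ **Lemma 6.** *Let $T$ be a tree for $G$, and let $b\le C$ be polynomially bounded integers. Call $X\subseteq V(T)$ admissible if $w(X)\le B$ and $c_T(X)\le b$. In polynomial time we can either*

- *compute an $M$-fold packing with bound $b$ whose copies have average $\mathrm{cost}^{\mathrm{sum}}$ at most $3C$, or*
- *correctly report that there are no disjoint admissible sets $X_1,\dots,X_k$ that cover $V$ and satisfy $\sum_ic_T(X_i)\le C$.*

**Proof.** Define an integer vector $a(X)$ with the following coordinates: $k[v\in X]-1$ for each $v\in V(T)$, then $1-k[v\in X]$ for each $v\in V$, and finally $k\,c_T(X)-C$. Its Euclidean norm has a polynomial bound $\rho$. If the sets $X_i$ exist, then $\sum_ia(X_i)\le0$.

Start with $z=0$ and repeat the following step $kM_0$ times, for an $M_0$ fixed below. Find an admissible $X$ that minimizes $\langle z^+,a(X)\rangle$, where $z^+$ is the positive part of $z$, and add $a(X)$ to $z$. If the minimum is positive, the sets $X_i$ do not exist and we stop. The minimization is a bottom-up dynamic program on $T$. For each partial subtree it stores the least weight attainable for each status of the root, each cut cost and each value of the node terms of the inner product. These values are polynomially bounded integers.

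Each step increases $\|z^+\|^2$ by at most $\rho^2$. Put $\eta=\lceil\rho\sqrt{M_0}\rceil$. At the end, every node lies in at most $M_0+\eta$ chosen sets, and every vertex of $V$ lies in at least $M_0-\eta$. The total cost of the chosen sets is at most $(M_0+\eta)C$; for $C=0$ this holds because $b=0$.

Split the chosen sets into their connected components. Add singletons for nodes outside $V$, so that every node lies in between $M_0-\eta$ and $M_0+\eta$ of the resulting subtrees. Root $T$ and start $M_0-\eta$ partial partitions, each with a different subtree containing the root. Process the other nodes top-down. At a node $v$ with parent $p$, every partial partition that does not yet cover $v$ needs an unused subtree whose top node is $v$. The number of subtrees containing $p$ but not $v$ exceeds the number containing $v$ but not $p$ by at most $2\eta$. So at most $2\eta$ partial partitions must be abandoned at $v$.

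We obtain $M\ge M_0-2\eta|V(T)|$ partitions, and a polynomial $M_0$ ensures $M\ge kM_0/(k+1)$. Intersect them with $V$ and use the $kM_0$ chosen sets as bins. The components of a set $X$ have total boundary cost $c_T(X)$ in $T$, so every bin obeys the bound $b$. Finally, $(M_0+\eta)C\le3MC$. ◀

To let different regions of $G$ follow different copies, we need a cut that is cheap inside *every* piece.

▶ **Lemma 7.** *Given an $M$-fold packing with bound $b$, we can compute in polynomial time a partition $\mathcal R$ of $V$ into at most $4k+3$ objects, each of weight at most $B$ and boundary cost at most $b$, such that splitting all pieces along $\mathcal R$ gives an $M$-fold packing with bound $3b$.*

**Proof.** Let $\mathcal R$ initially be the copy of least $\mathrm{cost}^{\mathrm{sum}}$, which is at most $(k+1)b$. Let $\mathrm{in}(S)$ be the cost of edges inside $S$ that $\mathcal R$ cuts. Let $\mathrm{out}(S)$ be the cost of edges leaving $S$ that $\mathcal R$ does not cut.

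Suppose that $\mathrm{in}(S)>\mathrm{out}(S)$ for some piece $S$. We shrink a working copy of $S$. While some $R\in\mathcal R$ has $c(R\setminus S)>c(R)$, remove $A=R\cap S$ from $S$. This condition means that
$$c(A,R\setminus S)>c(A,V\setminus R)\ge c(A,S\setminus R).$$
The removal lowers $\mathrm{out}(S)$ by $c(A,R\setminus S)$ and $\mathrm{in}(S)$ by $c(A,S\setminus R)$, and it lowers $c(S)$ by at least the difference. Hence $\mathrm{in}(S)>\mathrm{out}(S)$ and $c(S)\le b$ are preserved. When no such $R$ is left, replace $\mathcal R$ by $S$ and the sets $R\setminus S$. All parts still satisfy both bounds, and $\mathrm{cost}^{\mathrm{sum}}(\mathcal R)$ strictly decreases.

After polynomially many replacements, every piece has $\mathrm{in}(S)\le\mathrm{out}(S)\le c(S)$. Now merge pairs of parts that both have weight at most $B/2$ and boundary cost at most $b/2$. This increases no value $\mathrm{in}(S)$ and leaves at most $2k+2(k+1)+1$ parts. The fragments of a piece $S$ have total boundary cost $c(S)+2\,\mathrm{in}(S)\le3c(S)$. ◀

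### 2.2 Rounding Along Lists

In a *choice problem*, every object has finitely many *options*, and a rational vector $x$ gives a probability distribution on the options of each object. A *selection* is a vector of this form with entries in $\{0,1\}$. A *list* is a sequence of entries, where entry $a$ belongs to an option $o(a)$ and has a *length* $\mu(a)\ge0$. For a set $I$ of entries let $x(I)=\sum_{a\in I}x_{o(a)}\mu(a)$.

▶ **Lemma 8.** *Consider a choice problem, a price for every option, and a family of lists in which the entries of each option have total length at most $1$. In polynomial time we can compute a selection $y$ within the support of $x$ whose price is at most that of $x$, such that for every interval $I$ of every list $\Lambda$,*
$$|y(I)-x(I)|=\mathcal O(\log(2+x(\Lambda))).$$

**Proof.** Start with $y=x$, and never change a coordinate that is integral. Let $z(\Lambda)$ be the total length of the entries of $\Lambda$ whose option is fractional. Each list passes through phases. In a phase it is cut into consecutive cells, and $y(I)$ is held constant for every cell $I$.

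The initial phase lasts while $z(\Lambda)\ge4(x(\Lambda)+1)$. It uses at most $x(\Lambda)+1$ cells with $x(I)<2$, so the value of any prefix changes by less than $2$. A later phase starts at some value $z_0=z(\Lambda)\ge16$ and lasts while $z(\Lambda)\ge z_0/2$. It uses at most $z_0/16+1\le z_0/8$ cells, in each of which the fractional entries have total length less than $17$. A prefix then changes by at most $17$. If $z(\Lambda)<16$ at the end of a phase, the list is released, and its prefixes can change by at most $16$ more. There are $\mathcal O(\log(2+x(\Lambda)))$ phases.

If $F>0$ options are fractional, the lists impose at most $\sum_\Lambda z(\Lambda)/4\le F/4$ equations, and the objects impose at most $F/2$. So we can move $y$ in a direction that preserves all equations and does not increase the price, until another coordinate becomes integral. ◀

### 2.3 Selecting One Copy per Object

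Now let every option carry a set of *items*. Each item has a *class* in $\{0,\dots,\lambda-1\}$ and a *position*, and positions are distinct positive integers. Later, positions will order the pieces by weight, and classes will describe their scale.

Let $N^x_\kappa(p,p']$ be the expected number of items of class $\kappa$ with position in $(p,p']$. For a vector $\theta=(\theta_0,\dots,\theta_{\lambda-1})$ of nonnegative thresholds, define
$$N^x(\theta)=\sum_\kappa N^x_\kappa(0,\theta_\kappa],\qquad \mathrm{gain}(\theta)=\max_{\kappa,\kappa'}\,4^{-|\kappa-\kappa'|}N^x_\kappa(\theta_\kappa,\theta_{\kappa'}].$$
The gain counts places that class $\kappa$ will be able to lend to class $\kappa'$. An option may carry very many items, so the rounding error cannot be absorbed by spare parts. We compensate for it by discarding whole objects.

▶ **Lemma 9.** *Let $\lambda\ge4$ be a power of two. Suppose that the number of objects and the expected number of items are at most $2^\lambda$. In polynomial time we can discard $\mathcal O(\lambda^2\log^5\lambda)$ objects and find a selection $y$ for the others such that*
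$$N^y(\theta)\le N^x(\theta)+\mathrm{gain}(\theta)\qquad\text{for all }\theta.$$

**Proof.** Give every object an empty option of price $1$, which stands for discarding it. All other options have price $0$. To *withdraw* probability from an option means to move it to the empty option of the same object. First withdraw completely all options with at least $2^\lambda$ items. Their total probability is at most $1$. This only lowers the right-hand side of the claim, so we call the result $x$ again.

Within each option, number the items of each class $1,2,\dots$ by position. Item number $r$ has *level* $j=\lfloor\log r\rfloor<\lambda$ and *mass* $m(a)=2^{-j}$. An option thus has mass at most $1$ in each class and level. For a set $Z$ of items and a vector $v$ on the options, put $m^v(Z)=\sum_{a\in Z}v_{o(a)}m(a)$. Given $\theta$, let $A$ be the set of items whose position is at most the threshold of their class, and let $A_j$ be its part of level $j$. Then $N^v(\theta)=\sum_j2^jm^v(A_j)$.

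Let $\ell=1+\log\lambda$, $Q=c_1\lambda^4$ and $D=c_2\lambda^2\ell^4$, where first $c_1$ and then $c_2$ is a sufficiently large constant.

*Step 1: an initial reserve.* For each pair $(\kappa,j)$ in turn, consider the options that have an item of class $\kappa$ and level $j$, ordered by the position of their first such item. Withdraw a total probability of $1$ in this order, or all of it if less is available.

Call level $j$ *active* for $\theta$ if $A_j$ contains an item of an option that still has positive probability after this step. If that item has class $\kappa$, then the withdrawal for $(\kappa,j)$ amounted to $1$ and only affected options with at least $2^j$ items in $A$. Hence Step 1 lowers $N^x(\theta)$ by at least $\sum_{j\text{ active}}2^j$. Inactive levels contribute nothing from now on.

*Step 2: an adaptive reserve.* We run stages $W=\lambda,\lambda/2,\dots,1$. Stage $W$ works on a set $X_W$ of options, where $X_\lambda$ contains all nonempty options. Let $r_W=1/(\lambda^24^WQ)$ for $W\ge2$, and let $r_1=1$. The *groups* of stage $W$ are the dyadic intervals $\Gamma$ of classes with $|\Gamma|\le W$.

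Let $\mathcal D$ be the polytope of vectors $d\ge0$ on $X_W$ with $\sum_od_o\le D$ in which $d_o$ is at most $r_W$ times the current probability of $o$. For $d\in\mathcal D$ define
$$S_{\Gamma,j}(p)=\lambda^{-2}+m^d(\{\text{items of level }j,\text{ class in }\Gamma,\text{ position}\le p\}),$$
$$\varphi_o(d)=\sum_{a\text{ item of }o}\ \sum_{\Gamma\ni\mathrm{class}(a)}\frac{|\Gamma|\,m(a)}{S_{\Gamma,\mathrm{level}(a)}(\mathrm{position}(a))}.$$
Each $\varphi_o$ is convex. In $\sum_od_o\varphi_o(d)$, the terms for a pair $(\Gamma,j)$ are $|\Gamma|$ times the increments of $S_{\Gamma,j}$, each divided by the value just reached. They sum to at most $|\Gamma|\ln(1+D\lambda^3)$. Therefore
$$\sum_od_o\varphi_o(d)\le\Phi:=\lambda^2\ell\ln(1+D\lambda^3)\qquad\text{for all }d\in\mathcal D.$$
The function $\sum_od'_o\varphi_o(d)$ is convex in $d$ and linear in $d'$. By the minimax theorem,
$$\min_{d\in\mathcal D}\max_{d'\in\mathcal D}\sum_od'_o\varphi_o(d)=\max_{d'\in\mathcal D}\min_{d\in\mathcal D}\sum_od'_o\varphi_o(d)\le\Phi,$$
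where the last step takes $d=d'$. Convex minimization finds in polynomial time a vector $d=d_W\in\mathcal D$ for which the inner maximum is at most $2\Phi$. From now on, the functions $S_{\Gamma,j}$ of stage $W$ refer to this vector.

An option $o\in X_W$ is *settled* in this stage if $\varphi_o(d_W)\le\epsilon:=2\Phi/D$. The unsettled options have total probability less than $D/r_W$. Otherwise some $d'\in\mathcal D$ of sum $D$ would be supported on them and give a value above $2\Phi$. Withdraw $d_W$ and pass the unsettled options on as $X_{W/2}$. After stage $1$, withdraw the unsettled options completely.

In every stage, $X_W$ has total probability $2^{\mathcal O(W+\ell)}$. Let $\bar x$ be the final vector. Its price is at most $1+\lambda^2+(\ell+1)D=\mathcal O(\lambda^2\ell^5)$.

*Step 3: rounding.* We apply Lemma 8 to $\bar x$ with two kinds of lists, all ordered by position. The resulting selection $y$ discards $\mathcal O(\lambda^2\ell^5)$ objects.

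There is a *coarse* list for each class and level. It contains all such items, with lengths $m(a)/(2\lambda^2)$. Its error is $\mathcal O(\lambda)$ in length and hence $\mathcal O(\lambda^3)$ in mass. Summing over the classes, our choice of $c_1$ gives
$$m^y(A_j)-m^{\bar x}(A_j)\le Q/2\qquad\text{for all }j.\tag{1}$$

The *fine* lists are defined for each stage $W$, group $\Gamma$ and level $j$. Take the items of level $j$ with class in $\Gamma$ that belong to options settled in stage $W$. An item $a$ at position $p$ gets length $|\Gamma|m(a)/(2\epsilon S_{\Gamma,j}(p))$. If $|\Gamma|=W$, this sequence is a single list. Otherwise put $R_\Gamma=|\Gamma|\,16^{|\Gamma|}Q$ and cut the sequence into lists of $\bar x$-mass in $(R_\Gamma,R_\Gamma+1]$, the last possibly lighter. An interval of $\bar x$-mass at most $R_\Gamma$ meets at most two of these lists.

Each option has total length at most $1/2$ in the coarse lists and at most $1/2$ in the fine lists, as Lemma 8 requires. A fine list $\Lambda$ of group $\Gamma$ has $\bar x(\Lambda)=2^{\mathcal O(|\Gamma|+\ell)}$, so its intervals have error $\mathcal O(|\Gamma|\ell)$ in length. Mass equals length times $2\epsilon S_{\Gamma,j}/|\Gamma|$, and $S_{\Gamma,j}$ is nondecreasing. Summation by parts therefore gives, for every interval $I$ of $\Lambda$ with positions at most $p$,
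$$|m^y(I)-m^{\bar x}(I)|\le\mathcal O(\epsilon\ell)\,S_{\Gamma,j}(p).\tag{2}$$

*Step 4: analysis.* Fix $\theta$. Call level $j$ *steep* if, for some $\kappa$ and $\kappa'$, the items of level $j$ and class $\kappa$ in $(\theta_\kappa,\theta_{\kappa'}]$ have $x$-mass more than $4^{|\kappa-\kappa'|}Q$. If $j^*$ is the highest steep level, then $\mathrm{gain}(\theta)\ge2^{j^*}Q$. By (1), the gain then covers the errors of all levels up to $j^*$. We claim that every level $j$ that is not steep satisfies
$$m^y(A_j)-m^{\bar x}(A_j)\le1+\sum_Wm^{d_W}(A_j).\tag{3}$$

Fix a stage $W$ and consider the level-$j$ items of the options settled there. Let $\theta_\Gamma=\max_{\kappa\in\Gamma}\theta_\kappa$, and let $\Gamma^+$ be the dyadic parent of $\Gamma$. Take a group $\Gamma^*$ of size $W$. The items of $A_j$ with class in $\Gamma^*$ are those up to position $\theta_{\Gamma^*}$, minus the pairwise disjoint sets
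$$I_\Gamma=\{\text{items with class in }\Gamma\text{ and position in }(\theta_\Gamma,\theta_{\Gamma^+}]\},\qquad\Gamma\subsetneq\Gamma^*.$$
Since $j$ is not steep, $I_\Gamma$ has $\bar x$-mass at most $R_\Gamma$ and meets at most two lists. By (2), the error within $\Gamma^*$ is at most
$$\mathcal O(\epsilon\ell)\sum_{\Gamma\subseteq\Gamma^*}S_{\Gamma,j}(\theta_{\Gamma^*})\le\mathcal O(\epsilon\ell)\Big(2W\lambda^{-2}+\ell\,m^{d_W}(Z)\Big),$$
where $Z$ contains all level-$j$ items with class in $\Gamma^*$ and position at most $\theta_{\Gamma^*}$.

For $W=1$ we have $Z\subseteq A_j$. For $W\ge2$, the set $Z\setminus A_j$ has $x$-mass at most $W4^WQ$, again because $j$ is not steep. Its $d_W$-mass is thus at most $r_WW4^WQ=W\lambda^{-2}$. Summing over the $\lambda/W$ groups $\Gamma^*$ bounds the error of the stage by
$$\mathcal O(\epsilon\ell^2)\big(m^{d_W}(A_j)+1/\lambda\big).$$
Here $\epsilon\ell^2=\mathcal O(\log c_2/c_2)$, and the hidden constant grows only logarithmically with $c_2$. So the leading factor is at most $1$ for large $c_2$. Summing over the $\ell\le\lambda$ stages proves (3).

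Multiplying (1) and (3) by $2^j$ and summing over the active levels yields
$$N^y(\theta)-N^{\bar x}(\theta)\le\mathrm{gain}(\theta)+\sum_{j\text{ active}}2^j+\sum_WN^{d_W}(\theta).$$
The last two terms are at most the amounts removed in Steps 1 and 2. Together they are at most $N^x(\theta)-N^{\bar x}(\theta)$. ◀

### 2.4 Assembling the Parts

▶ **Lemma 10.** *Given an $M$-fold packing with bound $b$, we can compute in polynomial time a partition of $V$ into $k+\mathcal O(\log^2k\,(\log\log k)^5)$ parts of weight at most $B$ and boundary cost at most $33b$.*

**Proof.** Apply Lemma 7 and split the pieces along the objects. The *bulk* of a piece $P$ is $u(P)=\max\{w(P)/B,\ c(P)/3b\}$, with $0/0=0$. Every piece has bulk at most $1$ and every bin has bulk at most $2$. Pieces of total bulk at most $1$ may form a spare part. Pieces of bulk $0$ can go anywhere, and we ignore them.

Let $L=\lceil\log k\rceil$ and $\tau=2^{-L}$. A piece has class $\kappa\in\{0,\dots,L-1\}$ if $2^{-\kappa-1}<u(P)\le2^{-\kappa}$. It is *tiny* if $u(P)\le\tau$. Assign positions to the pieces of all copies: first to the non-tiny pieces by decreasing weight, and then to the tiny pieces by decreasing *density* $w(P)/u(P)$.

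*Selecting pieces.* Every object has $M$ options of probability $1/M$, one for each copy. Let $\lambda\in[10L,20L)$ be a power of two. The non-tiny pieces are items of their own class. Within each option, scan the tiny pieces by position and *mark* a piece whenever the running total of bulk reaches a new multiple of $\tau$. The marked pieces are items of class $\lambda-1$.

The expected number of items is at most $2(k+1)/\tau\le6k^2$, so Lemma 9 applies. Each discarded object becomes a spare part. It remains to place the selected pieces.

*Selecting bins.* Divide the bins into $k+1$ batches of $M$. This is a second choice problem, with the batches as objects and their bins as equally likely options. Form one list for each class $\kappa<L$, with lengths $2^{-\kappa-2}$, and one list of tiny pieces, with lengths $u(P)/2$. Order all lists by position.

Lemma 8 selects $k+1$ bins. We call them *templates* and their pieces *slots*. For some integer $\Delta=\mathcal O(\log k)$, the following hold for every interval $I$ of positions.

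- $I$ contains at least $N^x_\kappa(I)-2^\kappa\Delta$ slots of class $\kappa$.
- The bulk of the tiny slots in $I$ is at least the expected bulk of the tiny pieces in $I$, minus $\Delta$.

*Lending slots.* For all $0\le i\le\kappa<L$, cut the slots of class $\kappa$, in order of position, into *runs* of $4^i$ slots, ignoring an incomplete last run. View each run as a job of size $2^{i-\kappa}\le1$ that must go to the template of one of its slots. Spreading each job evenly over its slots loads a template by at most
$$\sum_{\text{slots}}\ \sum_{i\ge0}4^{-i}2^{i-\kappa}\le\sum_{\text{slots}}2\cdot2^{-\kappa}\le8.$$
The rounding of Lenstra, Shmoys and Tardos [16] turns this into an integral assignment within the same support and adds at most one job size to each load. So every run can designate one of its slots, with all loads at most $9$.

The *grade* of a slot is the least value $\kappa-i$ over the runs that designate it. It is at most the class of the slot, because of $i=0$. A slot *accepts* a non-tiny piece if the piece does not come before it and the class of the piece is at least the grade. An accepted piece is no heavier than its slot. If each slot receives at most one accepted piece, each template receives bulk at most $9$.

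For each $\kappa<L$ we also open $2\Delta+2$ spare parts. Each has $2^\kappa$ *spare slots* that accept any piece of class at least $\kappa$. These are $\mathcal O(\log^2k)$ parts.

*Placing non-tiny pieces.* We verify Hall's condition. Let $Y$ be a nonempty set of selected non-tiny pieces, with largest class $\kappa^*$. Let $\theta_\kappa$ be the last position of a piece in $Y$ of class at least $\kappa$, or $0$ if there is none. Lemma 9 gives $|Y|\le N^x(\theta)+\mathrm{gain}(\theta)$.

A slot of grade at most $\kappa$ and position at most $\theta_\kappa$ accepts a piece of $Y$. This applies to the slots of each class $\kappa$ up to position $\theta_\kappa$. In total these number at least $N^x(\theta)-\Delta\sum_{\kappa\le\kappa^*}2^\kappa$.

If the gain is positive, it is attained by classes $\kappa'<\kappa<L$ with $\kappa'\le\kappa^*$. For $i=\kappa-\kappa'$, the number of runs of $4^i$ slots of class $\kappa$ inside $(\theta_\kappa,\theta_{\kappa'}]$ is at least
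$$4^{-i}\big(N^x_\kappa(\theta_\kappa,\theta_{\kappa'}]-2^\kappa\Delta\big)-2\ge\mathrm{gain}(\theta)-2^{\kappa'}\Delta-2.$$
Their designated slots have grade at most $\kappa'$ and have not been counted yet. Finally, $(2\Delta+2)\sum_{\kappa\le\kappa^*}2^\kappa$ spare slots accept a piece of $Y$, which makes up for all subtracted terms. So a matching places all selected non-tiny pieces.

*Placing tiny pieces.* Apply Lemma 9 with $\theta_{\lambda-1}=p$ and all other thresholds $0$. The gain is at most $4^{-9L}\cdot6k^2\le1$. In each option, the tiny bulk up to $p$ lies between $\tau t$ and $\tau(t+1)$, where $t$ is the number of marked pieces up to $p$. Hence the selected tiny bulk up to $p$ exceeds its expectation by at most $\tau(4k+4)\le6$. It exceeds the bulk of the tiny slots up to $p$ by at most $\Delta+6$.

Set aside the shortest prefix of selected tiny pieces of bulk at least $\Delta+6$, or all of them if there is less. Lay the others on a line in order of position, with bulk as length, and do the same with the tiny slots. Every point of a piece now lies in a slot of at least the same density. This assigns the pieces fractionally to templates, and no template receives more weight or more bulk than its tiny slots have.

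There are $2(k+1)$ such constraints. A basic feasible assignment therefore splits at most $2(k+1)$ pieces, of total bulk at most $3$. The split pieces and those set aside fit greedily into $\mathcal O(\Delta)$ spare parts.

Every template now has weight at most $B$ and bulk at most $11$, so its boundary cost is at most $33b$. ◀

**Proof of Theorem 1.** Take the tree of Theorem 4(1) and an optimal partition $P_1,\dots,P_k$. Among the sets $X$ with $X\cap V=P_i$ that minimize $c_T(X)$, let $X_i$ be inclusion-minimal. For $i\ne j$,
$$c_T(X_i\setminus X_j)+c_T(X_j\setminus X_i)\le c_T(X_i)+c_T(X_j).$$
So $X_i\setminus X_j$ is also a minimizer, and the sets $X_i$ are disjoint. Run Lemma 6 with $C=kb$ for $b=0,1,2,\dots$. It returns a packing for some $b\le q\cdot\mathsf{OPT}^{\max}$, and Lemma 10 completes the proof. ◀

## 3 A Lower Bound on the Number of Spare Parts

We reduce from the NP-complete problem Exact Cover by 3-Sets [11]. Its input is a family $\mathcal S$ of triples in $\{1,\dots,u\}$, and the question is whether some subfamily contains every element exactly once. We may assume that $3$ divides $u$ and that $|\mathcal S|\ge u/3$. Let $\nu=u+|\mathcal S|$.

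The reduction uses that a clique can be kept almost whole or scattered into small fragments, but cannot be divided evenly at low boundary cost. We amplify one unavoidable error in two ways. Nesting the instance to depth $D$ multiplies it by $D$, and repeating the result at $J$ scales multiplies it by $\Omega(J)$.

### 3.1 Nesting the Instance

Let $\Pi$ be the set of strings of length less than $D$ over the alphabet $\{1,\dots,u\}\times\{+,-\}$. A *token* is a pair $(\pi,e)$ with $\pi\in\Pi$ and $1\le e\le u$. We define sequences $U(\pi)$ and $W(\pi)$ of tokens, which are empty for strings of length $D$. For $\pi\in\Pi$ they are the following concatenations over $e=1,\dots,u$, where $t=(\pi,e)$:
$$U(\pi):\quad t,\ U(\pi e^+),\ U(\pi e^-),\ t\qquad\qquad W(\pi):\quad W(\pi e^+),\ t,\ t,\ W(\pi e^-).$$
Let $U$ and $W$ be the sequences for the empty string. Let $\Lambda$ be $U$ followed by the reversal of $W$. Every token occurs four times in $\Lambda$. A function $\xi$ on tokens extends to sequences by summation.

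▶ **Lemma 11.** *Let $\xi$ be integer-valued, and suppose that every $\pi\in\Pi$ has an $e$ with $\xi(\pi,e)\ne0$. Then $\Lambda$ has prefixes $\Lambda_1,\Lambda_2$ with $\xi(\Lambda_1)+\xi(\Lambda_2)\ge D+\xi(\Lambda)$.*

**Proof.** Build a string $z$ of length $D$ as follows. At the current prefix $\pi$, choose $e$ with $\xi(\pi,e)\ne0$ and append $e$ with the sign of this value. Let $U'$ and $W'$ be the portions of $U$ and $W$ that precede the places of $U(z)$ and $W(z)$.

A token that was not chosen occurs equally often in $U'$ and $W'$. A chosen token occurs once in $U'$. It occurs zero times in $W'$ if its sign is $+$, and twice if its sign is $-$. Hence $\xi(U')-\xi(W')\ge D$. Take $\Lambda_1=U'$, and obtain $\Lambda_2$ by deleting the reversal of $W'$ from the end of $\Lambda$. ◀

### 3.2 Constructing the Graph

Let $J$ and $N$ be positive integers. Concatenate $J$ *blocks*, each a copy of $\Lambda$, and number the positions $1,\dots,Q$. Position $p$ gets the value $a_p=3Q+1-p$. Put
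$$N_j=2^{j-1}N,\qquad n_0=12N_J,\qquad B=3Qn_0,\qquad r=|\Pi|u/3,\qquad m=J|\Pi||\mathcal S|.$$
Then $Q=12Jr$ and $Jr\le m$. The graph consists of three kinds of components.

- **Cliques.** For each block $j$, string $\pi\in\Pi$ and triple $S\in\mathcal S$, there is a clique $(j,\pi,S)$ on $n_0$ vertices with unit edge costs. The tokens $(\pi,e)$ with $e\in S$ occupy twelve positions of block $j$. For each such position $p$, the clique has $N_j$ vertices of weight $a_p$. Its other vertices have weight $2Q$. There are $m$ cliques.
- **Blockers.** For each position $p$ in block $j$, there are $N_j$ isolated vertices of weight $B-a_p$. For each $j$, there are also $r(n_0-12N_j)$ isolated vertices of weight $B-2Q$. There are $Jrn_0$ blockers.
- **Dust.** Set $k=Jrn_0+m-Jr$, and add isolated vertices of weight $1$ until the total weight is $kB$.

At most $mB$ dust vertices are needed, so $n\le5mQn_0$.

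▶ **Lemma 12.** *If an exact cover exists, then the cliques and blockers weigh at most $kB$, and $\mathsf{OPT}^{\max}\le n_0$.*

**Proof.** Break the $Jr$ cliques $(j,\pi,S)$ with $S$ in the cover into single vertices. These vertices complete the blockers, one each, to weight exactly $B$. Each of the other $m-Jr$ cliques weighs at most $B$ and gets its own part. Dust fills the remaining room. ◀

In particular, if the cliques and blockers weigh more than $kB$, the reduction can answer "no" directly.

▶ **Lemma 13.** *Let $\alpha=N/(4m)$ and suppose that there is no exact cover. If a partition has at most $k+h$ parts, each of weight at most $B$ and boundary cost at most $\alpha n_0$, then $h\ge(DJ-4)/36$.*

**Proof.** Since $m\ge DJ$, we may assume $h\le m$. A part with $t$ vertices of a clique pays at least $\min\{t,n_0-t\}\,n_0/2$ for it. So in each part these minima sum to at most $2\alpha<n_0/4$.

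Call a clique *kept* if some part holds more than half of it, and *scattered* otherwise. A kept clique has more than $3n_0/4$ vertices in one part, and they weigh more than $B/2$. Blockers also weigh more than $B/2$. Thus blockers and kept cliques occupy distinct parts, and at least $Jr-h$ cliques are scattered. Let $r-d_j$ be the number of scattered cliques in block $j$. Then $\sum_jd_j\le h$.

At most $2m$ parts contain no blocker. Each holds at most $2\alpha$ vertices of scattered cliques, which is at most $N$ vertices altogether. A part with a blocker holds at most one clique vertex. A vertex of weight $a_p$ fits only with a blocker of position at most $p$. Consequently, for every $p$:

$(\ast)$ The vertices of scattered cliques at positions up to $p$ outnumber the blockers at these positions by at most $N$.

Let $\xi_j(\pi,e)+1$ be the number of scattered cliques $(j,\pi,S)$ with $e\in S$. A position of block $j$ with token $t$ contributes $N_j\xi_j(t)$ to the excess in $(\ast)$, and $\xi_j(\Lambda)=-12d_j$. Define
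$$\sigma_j=\frac1{N_j}\Big(N+12\sum_{i<j}N_id_i\Big),\qquad j=1,\dots,J+1,$$
with $N_{J+1}=2N_J$. Then $\sigma_1=1$ and $2\sigma_{j+1}=\sigma_j+12d_j$. By $(\ast)$, all $\sigma_j$ are nonnegative, and every prefix of $\Lambda$ has $\xi_j$-value at most $\sigma_j$.

As there is no exact cover, Lemma 11 applies to $\xi_j$ and gives $D-12d_j\le2\sigma_j$. Equivalently, $D\le\sigma_j+2\sigma_{j+1}$. Put $\sigma=\sigma_2+\dots+\sigma_{J+1}$, so that $\sigma_1+\dots+\sigma_J\le\sigma+1$. Summing over $j$ gives $DJ\le3\sigma+1$, and
$$12h\ge\sum_{j=1}^J(2\sigma_{j+1}-\sigma_j)\ge\sigma-1\ge(DJ-4)/3.\qquad◀$$

**Proof of Theorem 2.** Set $J=D\lceil\log\nu\rceil$. For an absolute constant $c_0$ we have $4m\le2^{c_0J}$ and $N\le k\le n\le2^{c_0J}N$. Choose $N=2^{\lceil2c_0J/\delta\rceil}$. Then $\alpha\ge n2^{-2c_0J}\ge n^{1-\delta}$, $\log k=\Theta(J/\delta)$, and the reduction takes time $2^{\mathcal O(J/\delta)}$. By Lemmas 12 and 13, an $n^{1-\delta}$-approximation with fewer than $(DJ-4)/36$ spare parts decides whether an exact cover exists.

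For constant $D$ the reduction is polynomial, and $DJ=\Omega(\delta D\log k)$. Taking $D$ large enough proves the first statement.

For the second, fix $\varepsilon>0$ and let $D=\lceil\nu^\varepsilon\rceil$. Then $\log\log k\ge\varepsilon\log\nu$, so
$$DJ=J^2/\lceil\log\nu\rceil=\Omega(\varepsilon\delta^2\log^2k/\log\log k).$$
For large $\nu$ we get $(DJ-4)/36>h(k)$. Exact Cover by 3-Sets is then solved in time $2^{\mathcal O(\nu^\varepsilon\log\nu)}$, for every $\varepsilon>0$. ◀

The output partition can be verified, so a randomized algorithm in the first statement would imply $\mathrm{NP}=\mathrm{RP}$.

## 4 Min-Sum k-Partitioning

For the min-sum objective we need not commit to one way of cutting an object. We can select several and make all of their cuts, which averages out the rounding error.

For a partition $\mathcal P$, view the weights of its parts as a bin packing instance with capacity $B$. Let $\mathrm{lp}(\mathcal P)$ be the value of its Gilmore–Gomory configuration LP. This is the least total multiplicity of bin patterns, that is, multisets of parts of total weight at most $B$, that covers every part.

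▶ **Lemma 14.** *For every polynomially bounded integer $g\ge1$, we can compute in polynomial time a partition $\mathcal P$ with $\mathrm{cost}^{\mathrm{sum}}(\mathcal P)=\mathcal O(g\log n)\cdot\mathsf{OPT}^{\mathrm{sum}}$ and $\mathrm{lp}(\mathcal P)\le k+1+\mathcal O(\log^2(gk)/g)$.*

**Proof.** Run Lemma 6 with $b=C=0,1,2,\dots$ on all trees of Theorem 4(2). It returns an $M$-fold packing for some $C=\mathcal O(\log n)\cdot\mathsf{OPT}^{\mathrm{sum}}$. Let $\mathcal R$ be the cheapest copy, of cost at most $3C$, and split all pieces along $\mathcal R$.

Create $g$ objects for every $R\in\mathcal R$, each with the $M$ copies as equally likely options. The price of an option is twice the cost of the edges it cuts inside $R$. The expected total price is at most $3gC$. For $0\le i<\lceil\log(gk)\rceil$, list the pieces of weight in $(2^{-i-1}B,2^{-i}B]$ by decreasing weight, with length $2^{-i-1}$. Every option has total length at most $1$, and every list has $x(\Lambda)\le gk$.

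Lemma 8 selects $g$ partitions of $V$, each refining $\mathcal R$. Their common refinement $\mathcal P$ has cost at most $3C+3gC$. For some integer $\Delta=\mathcal O(\log(gk))$, the number of selected pieces in any prefix of list $i$ exceeds its expectation by at most $2^i\Delta$.

Take $M$ duplicates of all selected pieces. For each list $i$, put the $2^i\Delta M$ heaviest of them into $\Delta M$ new bins. The other listed pieces can take the places of distinct pieces, each at least as heavy, in $g$ duplicates of the $M$-fold packing. This uses $M\big(g(k+1)+\mathcal O(\log^2(gk))\big)$ bins.

Add the remaining pieces, which weigh at most $B/(gk)$, by first fit. If this opens a bin, all bins but one are filled to at least $(1-1/(gk))B$, so there are at most $M(gk+2)+1$ bins. Every part of $\mathcal P$ now appears $gM$ times. Giving each bin multiplicity $1/(gM)$ proves the bound on $\mathrm{lp}(\mathcal P)$. ◀

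**Proof of Theorem 3.** For the first statement, take $g$ to be a sufficiently large multiple of $\lceil\log k\rceil^2$. For the second, take $g=\lceil\log k\rceil$, so that $\mathrm{lp}(\mathcal P)=k+\mathcal O(\log k)$. The algorithm of Hoberg and Rothvoss [13, Theorem 2] packs any instance of LP value $z$ into $z+\mathcal O(\log z)$ bins in expected polynomial time. Merging the parts within each bin does not increase the cost. ◀
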